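# Dead Time as Memory: A Cube-Root Law for Gating Single-Photon Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the accuracy of single-photon lidar depends on the amount of feedback memory available to the gate. Consider a fixed return pulse with unknown delay on a constant background, a dead time comparable to the laser period, and large pile-up $\rho$. Free-running acquisition then has asymptotic range variance of order $\rho$, while an oracle achieves order one. We prove that, for typical dead times, the best gate controller with $S$ memory states has variance of order $(\rho/S)^{1/3}$ until it reaches the oracle order. In particular, a pre-planned schedule, which never reads the detector, beats free-running by a factor of order $\rho^{2/3}$, and this is optimal. The schedule uses the dead time itself to store the location of the pulse. More generally, the optimal variance is governed by rational approximations to the ratio of dead time to period. The least favorable ratios change the exponent from $1/3$ to $1/2$.

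## 1. Introduction

A single-photon detector is blind for a *dead time* after each detection. In bright ambient light it spends nearly all of its time recovering from background photons, and is rarely sensitive when a lidar return arrives. *Gating* can hold the detector off until the return is due, but the arrival time of the return is the unknown quantity. Jorgensen and Johnson [1] recently analyzed this difficulty through Fisher information. They showed that an adaptive rule with unrestricted memory asymptotically matches an *oracle* that knows the delay. They also considered *pre-planned* schedules, which are fixed before any photon is seen. When a change of delay only shifts the waveform, no such schedule improves on *free-running* (opening whenever possible) provided $\rho\le\log2$. Here the pile-up $\rho$ is the largest expected photon count in one dead time.

In this paper, we ask what lies between these two results: **at large pile-up, how much accuracy does each bit of feedback memory buy, starting from none?** One might expect a pre-planned schedule to treat all delays alike and so gain little. However, a recovering detector remembers when it last fired, and a schedule can compute with this memory without ever reading it. We bound the performance of all controllers with $S$ states (Section 4) and construct a matching rule (Section 5). For a dead time of $D$ bins comparable to the period of $K$ bins, the results are as follows.

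| Gating rule | Order of the range variance |
|---|---|
| Free-running, or the best phasewise random gating | $\rho$ |
| Best pre-planned schedule, $D$ dividing $K$ (worst case) | $\rho^{1/2}$ |
| Best pre-planned schedule, typical $D$ | $\rho^{1/3}$ |
| Best rule with $S\le K$ states, typical $D$ | $(\rho/S)^{1/3}$ |
| Oracle | $1$ |

The exponent has a short heuristic explanation. A gate that lets the detector fire once every $D+v$ bins can keep about $D/v$ firing patterns distinct. If $D+v=nK/m$, each pattern revisits the same $m$ phases every $n$ periods. With $S$ states, the patterns cover a fraction $\min\{1,Sn/v\}$ of all phases, so the pulse can be sampled about $\min\{1/n,S/v\}$ times per period. The available fractions $nK/m$ typically leave $v\approx D^2/(Kn^2)$. Balancing the two terms gives $n\approx(D^2/(KS))^{1/3}$.

### 1.1. Related work

The closest work is [1], whose model and objective we use. The underlying estimation theory is in [2]. For large $\rho$, the bound of [1, Section 4.1] allows any improvement over free-running up to a factor $e^\rho$. Its two-bin example shows that pre-planned gating can help once $\rho>\log2$. To our knowledge, the order of the pre-planned optimum at large pile-up has not been determined before, nor has its dependence on memory.

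Free-running lidar is analyzed in [3, 4]. Gupta, Ingle, and Gupta [5] argue that strong ambient light calls for spreading the active bins evenly over the period. Po, Pediredla, and Gkioulekas [6] instead steer the gate with a posterior distribution over delays. Cominelli et al. [7] match the dead time to the period in order to remove histogram distortion. For the purpose studied here, $D=K$ is among the worst choices.

The idea that a finite memory with a time-varying program can learn from repeated trials is due to Cover [8]; see [9] for a survey. Our search for the pulse is a test of that kind, carried out inside the detector. The lower bound adapts the greedy covering argument familiar from maximal inequalities. The counting behind Corollary 3.3(b) is an elementary version of estimates for the smallest denominator in a random interval [10].

### 1.2. Notation

Time is measured in bins. A *phase* is an element of $\mathbb Z_K$, and distances between phases are cyclic. We write $[S]=\{1,\dots,S\}$, and $\succeq$ for the Loewner order. The constants $c,C>0$ depend only on the parameters $a,b,\sigma$ below unless stated otherwise, and $x\asymp y$ means $cy\le x\le Cy$.

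## 2. Single-photon ranging with dead time

### 2.1. The observation model

We use the unattenuated lidar model of [1]. Incident events $Z_t\sim\mathrm{Ber}(p_{t\bmod K})$ are independent, with

$$
p_r=1-e^{-\lambda_r},\qquad \lambda_r=af_r(\tau)+b,\qquad f_r(\tau)=\Pr\{(\tau+\sigma X)\bmod K\in[r,r+1)\},
$$

where $X$ is standard normal. The gate $G_t\in\{0,1\}$ is chosen causally, and the recorded detection is $Y_t=G_tZ_t$. The availability indicator $C_t$ equals $1$ unless a detection occurred in the preceding $D$ bins, and $G_t\le C_t$. The *gating frequency* $\gamma_r(\tau)$ is the limit in probability of the fraction of periods in which $G_t=1$ at phase $r$. As in [1], we consider only rules for which these limits exist.

Throughout, the signal $a$, background per bin $b$, and pulse width $\sigma$ are fixed and positive. The period $K$ is sufficiently large in terms of them, and

$$
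(\log K)^3\le D\le K .
$$

Thus $bD\le\rho\le bD+a$. We put $q=1-e^{-b}$, so that $p_r\ge q$.

### 2.2. The estimation criterion

For $\theta=(a,\tau,b)$, the information per period and the delay-variance coefficient are

$$
\mathcal I(\tau)=\sum_r\gamma_r(\tau)J_r(\tau),\qquad J_r=\frac{1-p_r}{p_r}\nabla\lambda_r\nabla\lambda_r^\top,\qquad V(\tau)=[\mathcal I(\tau)^{-1}]_{\tau\tau},
$$

with $V=\infty$ if $\mathcal I$ is singular. By [2], $V$ divided by the number of periods is the efficient asymptotic variance. We compare rules through

$$
\mathcal R_{\rm avg}=\frac1K\int_0^KV(\tau)\,d\tau\quad\le\quad\mathcal R_{\rm wc}=\sup_\tau V(\tau).
$$

For an offset $\omega\in[0,1)$, define the shift-averaged frequencies

$$
\bar\gamma_r(\omega)=\frac1K\sum_{j=0}^{K-1}\gamma_{r+j}(\omega+j).
$$

The next lemma contains everything we need about the pulse shape.

**Lemma 2.1.** *There are an integer $w\ge1$ and $\delta>0$, depending only on $a,b,\sigma$, with the following properties. Write $x_0=\lfloor\tau\rfloor$.*

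1. *We have $p_{x_0}\ge q+3\delta$, and $p_x\le q+\delta$ at every phase farther than $w$ from $x_0$.*
2. *If $\gamma_r(\tau)\ge\varepsilon$ for all $\tau$ and all $r$ within $w$ of $x_0$, then $\mathcal R_{\rm wc}\le C/\varepsilon$.*
3. *If $\bar\gamma_r(\omega)\le\varepsilon$ for all $r$ and $\omega$, then $\mathcal R_{\rm avg}\ge c/\varepsilon$.*

The proof is in Appendix A.1.

## 3. The limited-memory gating problem

### 3.1. Rules with finitely many states

**Definition 3.1.** An *$S$-state rule* has a register $\mu_t\in[S]$, with $\mu_0=1$, and a *program* of maps $h_t:[S]\to\{0,1\}$ and $\psi_t:[S]\times\{0,1\}\to[S]$. It operates by

$$
G_t=C_t\,h_t(\mu_t),\qquad \mu_{t+1}=\psi_t(\mu_t,Y_t).
$$

The program may be random, but is independent of the photons. It may be designed for the nominal values of $a,b,\sigma$, but its law does not depend on $\tau$.

Only the feedback to the gate is limited. The program can be arbitrarily long, and the estimator sees all the data. The case $S=1$ includes every pre-planned schedule of [1, Section 4.2]. Let $\mathcal R^\star_{\rm avg}(S)$ and $\mathcal R^\star_{\rm wc}(S)$ be the infima of the two losses over $S$-state rules.

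### 3.2. The optimal variance

Define

$$
N_S(K,D)=\min\Big\{N\ge1:\ D<\frac{nK}{m}\le D+SN\ \text{ for some integers }1\le n\le N,\ m\ge1\Big\}, \tag{3.1}
$$

where $N$ ranges over integers, and put $\ell=\lceil6b^{-1}\log K\rceil$.

**Theorem 3.2.** *For every $S\ge1$,*

$$
c\,N_S(K,D)\ \le\ \mathcal R^\star_{\rm avg}(S)\ \le\ \mathcal R^\star_{\rm wc}(S)\ \le\ C\Big(N_S(K,D+\ell)+\frac{\ell}{S}\Big).
$$

*For $S=1$, the upper bound is attained by a stationary ergodic pre-planned schedule.*

The two bounds are proved in Sections 4 and 5. They differ by a logarithmic change in the dead time and an additive logarithmic term. Neither affects the order in the following cases. Write $\Xi=D^2/(KS)$.

**Corollary 3.3.**

*(a) (Worst dead times.) For every $D$, we have $\mathcal R^\star_{\rm wc}(S)\le C(1+\ell/S+\Xi^{1/2})$. If $D$ divides $K$, then $\mathcal R^\star_{\rm avg}(S)\ge c\,\Xi^{1/2}$.*

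*(b) (Typical dead times.) Let $(\log K)^3\le D_0\le K/2$ and $\Xi_0=D_0^2/(KS)$, and suppose $\Xi_0^{1/3}\ge\max\{1,\ell/S\}$. For every $y\ge1$, all but a fraction $Cy^{-3}$ of the integers $D\in[D_0,2D_0]$ satisfy*

$$
c\,y^{-1}\Xi_0^{1/3}\le\mathcal R^\star_{\rm avg}(S)\le\mathcal R^\star_{\rm wc}(S)\le C\,y\,\Xi_0^{1/3}.
$$

*(c) (Explicit dead times.) Let $\xi\in(0,1)$ be an irrational number with bounded partial quotients, such as $(\sqrt5-1)/2$, and let $D=\lfloor\xi K\rfloor$. For $1\le S\le K$, with constants also depending on $\xi$,*

$$
\mathcal R^\star_{\rm avg}(S)\asymp\mathcal R^\star_{\rm wc}(S)\asymp(K/S)^{1/3}.
$$

The proof is in Appendix C.1. At the level of orders, three additional bits of memory halve the variance. The oracle has variance of order one: Lemma 2.1(3) with $\varepsilon=1$ rests only on $\gamma\le1$, and part (a) with $S=D$ gives the upper bound. In case (c), a controller reaches this order only when it has about as many states as there are delay bins.

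### 3.3. Comparison with free-running

The *$\alpha$-scheme* of [1] opens an available detector at phase $r$ independently with a fixed probability $\alpha_r$. This family contains free-running ($\alpha\equiv1$) and every gate pattern that repeats each period.

**Proposition 3.4.** *Every $\alpha$-scheme with $\alpha$ independent of $\tau$ satisfies*

$$
\bar\gamma_r(\omega)\le\frac{e^{a/q}}{1+qD},
$$

*and hence $\mathcal R_{\rm avg}\ge cD$. Free-running has $\mathcal R_{\rm avg}\asymp\mathcal R_{\rm wc}\asymp D$.*

The proof is in Appendix C.2. When $D\asymp K$, the best pre-planned schedule therefore beats all of these schemes by a factor of order at least $\rho^{1/2}$ for every dead time. For typical dead times the factor is of order $\rho^{2/3}$.

## 4. Why can no rule do better?

A detector that returns to the pulse after $n$ periods and $m$ detections has been available for $nK-mD$ bins. By (3.1), an early return requires much waiting per detection. Waiting is a shared resource: two trajectories that are available in the same bin with the same register merge until a signal photon separates them. A program therefore cannot provide early returns for many delays at once.

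**Proposition 4.1.** *If $N=N_S(K,D)\ge2$, every $S$-state rule satisfies*

$$
\bar\gamma_r(\omega)\le\frac{a+2}{q^2(N-1)}\qquad\text{for all }r,\omega .
$$

The proof is in Appendix A.2. It uses no property of the pulse other than its total flux. Lemma 2.1(3) now gives the lower bound in Theorem 3.2. When $N=1$, use $\bar\gamma_r\le1$ instead.

## 5. Designing a rule that attains the bound

The construction has three steps. We show how to store and manipulate a label in the dead time, assign a set of phases to each label, and then use a blind search to select the label whose phases contain the pulse. Proofs are in Appendix B.

Put $N=N_S(K,D+\ell)$, $g=2\ell+3$, and $s=g+SN$. Until the end of the section, assume

$$
s\le D/12. \tag{5.1}
$$

### 5.1. Step 1. Storing a label in the dead time

A *layout* is a list of integer offsets $0\le\phi_1<\phi_2<\dots\le D/2$, one for each *cell*. It has *spacing* $d$ if consecutive offsets differ by at least $d$. A *round* with origin $o$ opens the gate on the *windows* $[o+\phi_i,o+\phi_i+\ell)$, some of which may be shortened or omitted. The gate is closed at all other times. Successive origins differ by at least $D$, so rounds do not overlap. The detector is *in* a cell after a round if its detection in that round falls in that cell's window.

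**Lemma 5.1.** *Suppose the detector fires in a window starting at time $u$. Suppose the next round has spacing $d$, and the same cell's window in that round starts at $u'$, where*

$$
D+\ell\le u'-u\le D+d-\ell .
$$

*Then the detector does not fire again before $u'$, and it is available at $u'$.*

Call a time interval *bright* if every $\ell$ consecutive bins in it contain a photon. On a bright interval, the background keeps the detector in its cell, much as pulses recirculate in a delay-line memory.

**Lemma 5.2.** *Suppose the layout has spacing $g$ and at most $D/(2g)$ cells are ever used. On a bright interval, each operation below can be performed in at most $2K^2$ bins, retaining spacing $g$, with a gate pattern fixed in advance. A detector in a cell that is not merged or probed stays in its cell.*

- ***Move** to any prescribed layout of spacing $g$, with the final origin at any prescribed phase.*
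- ***Insert** an empty cell at any position in the list.*
- ***Merge** a cell into the next cell.*
- ***Write** $\mu$ at a cell: set the register to $\mu$ if the detector is in that cell.*
- ***Probe** a cell at phase $x$: for a predetermined bin $t$ of phase $x$, a detector in this cell stays if $Z_t=1$ and otherwise passes to the next cell.*

Only writing uses the register, and it is vacuous when $S=1$.

### 5.2. Step 2. Assigning phases to labels

By (3.1), there are coprime positive integers $n\le N$ and $m$ such that

$$
P:=nK/m\in(D+\ell,\ D+\ell+SN].
$$

Here $n\le D<P\le2D$, so $m\le K$. The origins $\lfloor jP\rfloor$, $j\in\mathbb N$, visit each of the $m$ phases in

$$
\Lambda=\{\lfloor jK/m\rfloor:0\le j<m\}
$$

once every $n$ periods. Let $M=\lfloor D/(12s)\rfloor\ge D/(24s)$.

**Lemma 5.3.** *There are layouts $(\phi_{\mu,i})_{i\in[M]}$ of spacing $s$, one for each $\mu\in[S]$, such that the sets*

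$$
\mathcal X_{\mu,i}=\phi_{\mu,i}+2w+\Lambda\subseteq\mathbb Z_K
$$

*are pairwise disjoint. Their union $\mathcal X$ satisfies $|\mathcal X|\ge SnK/(48s)$.*

We call the elements of $\mathcal X$ *candidates*. The label $(\mu,i)$ will open a window $2w$ bins before each of its candidates once every $n$ periods.

### 5.3. Step 3. Finding the pulse

Put $k=\lceil\delta^{-2}\log K\rceil$ and $\kappa=\lfloor k(1-q-2\delta)\rfloor$, so that $0\le\kappa<k$. The program repeats an *epoch* of $E=K^5+1$ bins. Within an epoch, phases are measured from its first bin.

**Algorithm 1 (one epoch).**

1. Close the gate for $D$ bins and reset the register to $1$. Run one round with a single cell $B$.
2. For $i=1,\dots,M$, insert a cell $A_i$ immediately before $B$. Then, for each $\mu\in[S]$ and $x\in\mathcal X_{\mu,i}$, do the following.
   - (a) Rename $B$ as $B_0$ and append cells $B_1,\dots,B_k$.
   - (b) Perform $k$ sweeps. Each sweep probes $B_{k-1},B_{k-2},\dots,B_0$ at phase $x$, in that order.
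   - (c) Merge $B_0,\dots,B_{\kappa-1}$ successively into $B_\kappa$, and write $\mu$ at $B_\kappa$.
   - (d) Merge $A_i$ into $B_\kappa$ and call the result $A_i$. Merge $B_{\kappa+1},\dots,B_{k-1}$ successively into $B_k$ and call the result $B$.
3. Discard $B$ and freeze the register. In register state $\mu$, move $A_1,\dots,A_M$ to the layout $(\phi_{\mu,i})_i$, ending at a common origin $o$ of phase $0$.
4. Until the epoch ends, run rounds with that layout at the origins $o+\lfloor jP\rfloor$, $j\ge1$.

In step 2(b), the position of the detector counts missed photons. A candidate near the pulse produces few misses, and the detector is then left behind in $A_i$. Otherwise it continues to the next test. Since $E\equiv1\pmod K$, successive epochs shift the candidate set through all $K$ positions.

**Proposition 5.4.** *Under (5.1), Algorithm 1 defines an $S$-state rule whose gating frequencies exist. For every $\tau$ and every phase $r$ within $w$ of $\lfloor\tau\rfloor$,*

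$$
\gamma_r(\tau)\ge\frac{e^{-a-4wb}}{192}\cdot\frac Ss .
$$

*For $S=1$, a random choice of starting period makes it a stationary ergodic pre-planned schedule with the same frequencies.*

*Proof of the upper bound in Theorem 3.2.* Lemma C.1 gives $N\le4+3\sqrt\Xi$, so $SN\le4S+3\sqrt{SD}$. If $S\le10^{-4}D$, this implies (5.1). Proposition 5.4 and Lemma 2.1(2) then give $\mathcal R_{\rm wc}\le Cs/S\le C(N+\ell/S)$. For larger $S$, use only $\lfloor10^{-4}D\rfloor$ states. The same bounds then give $\mathcal R_{\rm wc}\le C$. ∎

## 6. Discussion

The low-pile-up optimality of free-running proved in [1] fails by a power of $\rho$ at high pile-up, even though the problem remains shift-symmetric. The gain comes from correlations in the schedule across many periods. Its size depends on the arithmetic of $D/K$, which makes the laser period a design variable alongside the memory of the controller.

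The results concern the asymptotic variance, and we do not propose Algorithm 1 as a practical method. An epoch lasts about $K^4$ periods, the constants are not optimized, and the dead time is assumed to be known and free of jitter. The bounds in Theorem 3.2 can also differ when a fraction $nK/m$ with small numerator lies in $(D,D+\ell]$, as for $D=K-1$. We have not determined the optimal order in those cases. Other open questions are the shortest acquisition in which a blind schedule can achieve a given gain, and how the exponent changes with jitter.

## Appendix A. Proofs for the estimation criterion and the lower bound

### A.1. Proof of Lemma 2.1

Let $F(y)=\Pr\{y\le\sigma X<y+1\}$, so that $f_r(\tau)=\sum_{j\in\mathbb Z}F(r+jK-\tau)$. We have $f_{x_0}(\tau)\ge\min_{[-1,0]}F>0$, which provides $\delta$. At distance greater than $w$ from $x_0$,

$$
p_x-q\le af_x(\tau)\le a\Pr\{|\sigma X|\ge w\}.
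$$

This proves part 1 for all large $w$.

For each $\omega\in[0,1]$, the three sequences $F(r-\omega)$, $F'(r-\omega)$, and $1$, indexed by $r\in\mathbb Z$, are linearly independent. Indeed, in a vanishing combination, letting $r\to\infty$ eliminates the third coefficient. Summing over $r$ eliminates the first, since the first two sequences sum to $1$ and $0$. The second sequence is nonzero.

By compactness, for some $w$ the Gram matrix of these sequences on $|r|\le w$ is positive definite uniformly in $\omega$. The wrapped terms and their derivatives vanish uniformly on this range as $K\to\infty$. Also $(1-p_r)/p_r\asymp1$. Hence $\sum_{|r-x_0|\le w}J_r\succeq cI_3$, which proves part 2.

Finally, $\sum_r[J_r]_{\tau\tau}\le C$ by the Gaussian decay of $F'$, and $J_{r+j}(\omega+j)=J_r(\omega)$. Under the hypothesis of part 3,

$$
\frac1K\sum_j[\mathcal I(\omega+j)]_{\tau\tau}=\sum_r\bar\gamma_r(\omega)[J_r(\omega)]_{\tau\tau}\le C\varepsilon .
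$$

Use $V\ge1/\mathcal I_{\tau\tau}$, apply Jensen's inequality in $j$, and integrate over $\omega$. ∎

### A.2. Proof of Proposition 4.1

Fix $r$ and $\omega$, and put $L=N-1$. We couple all the delays $\omega+j$ by using one program and writing their incident events as $\max\{Z_t^{\rm bg},Z_t^{(j)}\}$. Here $Z_t^{\rm bg}\sim\mathrm{Ber}(q)$ and $Z_t^{(j)}\sim\mathrm{Ber}(1-e^{-af_t(\omega+j)})$, all independent.

*Background paths.* A *node* $(t,\mu)$ represents a detector that is available at time $t$ with register $\mu$. It is *open* if $h_t(\mu)=1$, and it *fires* if in addition $Z_t^{\rm bg}=1$. Running the rule on background photons alone gives each node a unique *successor*, namely the next node visited. The successor has time $t+D+1$ if the node fires and $t+1$ otherwise.

A *path* is a finite sequence of successive nodes. Its *length* is its number of nodes. Its *weight* is one plus the number of firing nodes other than the last node. Call a path *slow* if

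$$
\text{length}>SL\cdot\text{weight}.
$$

A node is *marked* if it is open and is the last node of some slow path. Let $\mathcal M_T$ be the set of marked nodes with times in $[0,T)$. We claim that

$$
\mathbb E|\mathcal M_T|\le\frac{T}{qL}. \tag{A.1}
$$

Repeatedly choose a latest firing node of $\mathcal M_T$ that does not lie on a previously chosen path, and choose a slow path ending there. The chosen paths are disjoint. To see this, suppose a new path meets an earlier one. Both endpoints are then iterated successors of a common node, and the new endpoint is no later than the old one. So the new endpoint lies on the earlier path, a contradiction.

The chosen paths have total length at most $ST$. Each ends in a firing node, so its weight equals its number of firing nodes. They cover all firing nodes of $\mathcal M_T$, of which there are therefore at most $T/L$. Whether $(t,\mu)$ is marked depends only on the program and the background before time $t$. Conditional on these, a marked node fires with probability $q$. This proves (A.1).

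*Early returns use marked nodes.* Now run the rule at delay $\omega+j$. Consider two consecutive detections at phase $r+j$, at times $t$ and $t'=t+nK$, with $n\le L$. Let $m$ be the number of detections in $(t,t']$. The detector is available in exactly $nK-mD>0$ bins of this interval. Since $L<N_S(K,D)$, definition (3.1) forces

$$
nK-mD>SLm .
$$

List the nodes visited in $(t,t']$, and cut the list after every detection at which $Z^{(j)}=1$. Each piece is a background path ending at a detection, and its other detections are exactly its other firing nodes. The weights of the pieces thus sum to $m$, while their lengths sum to $nK-mD$. Some piece is therefore slow. Its last node is marked, and either carries a signal photon or has phase $r+j$.

Different intervals $(t,t']$ yield different nodes. At most $T/(LK)$ of the intervals in $[0,T)$ have $n>L$. Hence the number of detections at phase $r+j$ before time $T$ is at most

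$$
1+\frac{T}{LK}+\sum_{(t,\mu)\in\mathcal M_T}\Big(Z_t^{(j)}+\mathbb 1\{t\equiv r+j\ \mathrm{mod}\ K\}\Big).
$$

Its expectation is $p_r(\omega)\gamma_{r+j}(\omega+j)T/K+o(T)$. The set $\mathcal M_T$ does not depend on $j$ or on the signal photons, and $\sum_j\mathbb EZ_t^{(j)}\le a$. Take expectations, sum over $j$, apply (A.1), divide by $T$, and let $T\to\infty$. This gives

$$
q\,\bar\gamma_r(\omega)\le p_r(\omega)\bar\gamma_r(\omega)\le\frac1L+\frac{a+1}{qL}\le\frac{a+2}{qL}. \qquad∎
$$

## Appendix B. Proofs for the construction

### B.1. Proof of Lemma 5.1

The detection occurs in $[u,u+\ell-1]$. The detector therefore stays dead through time $u+D$ and has recovered by time $u+D+\ell\le u'$. All windows of the current round end by $u+D/2+\ell-1\le u+D$. The windows of the next round that precede $u'$ end by $u'-d+\ell-1<u+D$. Thus no bin between recovery and $u'$ is open. ∎

### B.2. Proof of Lemma 5.2

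To move, run $K$ rounds. In each, advance the origin by $D+\ell+1$ or $D+\ell+2$, and replace each offset $\phi$ by the median of $\phi-1$, $\phi+1$, and its target. The median is monotone in its arguments and commutes with translations, so spacing $g$ is preserved. Each window advances by an amount between $D+\ell$ and $D+\ell+3=D+g-\ell$. By Lemma 5.1 and brightness, the detector stays in its cell.

All offsets reach their targets because $D\le K$. The number of longer advances can be chosen to give the final origin any phase. The total duration is at most $2K^2$ bins.

Each remaining operation is a move with a modified last round.

- To insert, move to a layout that leaves room for the new cell, and add its window.
- To merge, omit the cell's window and afterwards delete the cell. A detector in that cell stays available and fires in the next window.
- To write, let a detection in the cell's window set the register.
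- To probe, arrange for the cell's window to start at phase $x$, and open only its first bin. If that bin has no photon, a detector in that cell fires in the next window.

Lemma 5.1 applies to each modified round. ∎

### B.3. Proof of Lemma 5.3

Let $\phi,\phi'\in[0,D/2]$ be integers. If $\phi+\Lambda$ and $\phi'+\Lambda$ intersect modulo $K$, then $|\phi-\phi'-jK/m|<1$ for some integer $j$. This implies $|j|K/m<D/2+1\le P$, so $|j|<n$. A given $\phi$ therefore conflicts with fewer than $4n$ values of $\phi'$.

Choose the $SM$ offsets one at a time. Each earlier offset excludes fewer than $4n$ values through such conflicts. Each earlier offset in the same layout excludes fewer than $2s$ further values through the spacing requirement. Since $nS\le s$, the total excluded is less than

$$
4nSM+2sM\le6sM\le D/2 ,
$$

so a choice always remains. Sort each layout. Finally,

$$
|\mathcal X|=SMm\ge S\cdot\frac{D}{24s}\cdot\frac{nK}{2D}=\frac{SnK}{48s}. \qquad∎
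$$

### B.4. Proof of Proposition 5.4

*The program is well defined.* Algorithm 1 uses at most $M+k+1$ cells at a time. This is at most $D/(2g)$, because $Mg\le D/12$ and $(k+1)g=O(\log^2K)$. There are at most $K$ candidates, so steps 1–3 take $O(K^3\log^2K)\le K^4$ bins. The gate pattern is independent of the register during steps 1–2, and the register is constant during steps 3–4. The result is an $S$-state rule.

Step 1 erases all dependence on earlier epochs. Blocks of $K$ consecutive epochs, each lasting $E$ periods, are thus independent and identically distributed. The law of large numbers gives the gating frequencies.

For $S=1$, the planned period vectors form an $E$-periodic sequence. Starting at a uniformly random one of these $E$ periods makes the schedule stationary and ergodic. It alters only an initial part of the run, so the frequencies are unchanged.

*The search succeeds.* Consider an epoch in which the phase $x_0$ of the pulse, measured from the start of the epoch, belongs to $\mathcal X$. Exactly $|\mathcal X|$ of any $K$ consecutive epochs have this property. Let $\mathcal E$ be the event that the epoch is bright. Then

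$$
\Pr(\mathcal E^c)\le Ee^{-b\ell}\le2/K .
$$

For each candidate $x$, define a count $\nu_x$ from the incident events as follows. Start at zero. In each of the $k$ sweeps for $x$, examine the probe bin of $B_j$, where $j$ is the current count, and add one if that bin has no photon. Every sweep examines a fresh bin of phase $x$, so $\nu_x\sim\mathrm{Bin}(k,1-p_x)$.

Let $\hat x$ be the first candidate, in the order tested, with $\nu_x\le\kappa$. By Lemma 2.1(1) and Hoeffding's inequality, $\nu_{x_0}>\kappa$ has probability at most $e^{-2k\delta^2}\le K^{-2}$. The same bound holds for $\nu_x\le\kappa$ at each candidate farther than $w$ from $x_0$. With probability at least $1-1/K$, therefore, $\hat x$ exists and lies within $w$ of $x_0$.

On $\mathcal E$, Lemma 5.2 describes the trajectory. A detector that starts the test of $x$ in $B_0$ is probed exactly once per sweep, because the cells are probed in descending order. It therefore ends the sweeps in $B_{\nu_x}$. If $\nu_x>\kappa$, it returns to $B$. If $\nu_x\le\kappa$ and $x\in\mathcal X_{\mu,i}$, it receives register value $\mu$ and enters $A_i$. It then stays in the cell named $A_i$, and no later write affects it.

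In step 4, windows advance by $\lfloor P\rfloor$ or $\lceil P\rceil$, both of which lie in $[D+\ell,D+s-\ell]$. By Lemma 5.1, the detector is available at the start of every window of its cell.

*Counting active bins.* Fix a candidate $x\in\mathcal X_{\mu,i}$ within $w$ of $x_0$. In step 4, the label $(\mu,i)$ has at least

$$
\frac{E-K^4}{nK}-2\ge\frac{E}{2nK}
$$

complete windows starting at phase $x-2w$. For such a starting time $u$, consider the event that $\hat x=x$, the register equals $\mu$, and the detector is available at $u$. This event depends only on photons before $u$, and it contains $\mathcal E\cap\{\hat x=x\}$.

Independently of that event, the first $4w$ bins of the window contain no photon with probability at least $e^{-a-4wb}$. Since $\ell>4w$, the detector is then active at all phases from $x-2w$ to $x+2w$. These include every phase within $w$ of $x_0$.

Sum over these windows and over $x$, using $\sum_x\Pr(\mathcal E\cap\{\hat x=x\})\ge1-3/K\ge1/2$. Each phase within $w$ of $x_0$ is active at least $e^{-a-4wb}E/(4nK)$ times in expectation during the epoch. A block of $E$ periods contains $|\mathcal X|$ such epochs, so Lemma 5.3 gives

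$$
\gamma_r(\tau)\ge e^{-a-4wb}\frac{|\mathcal X|}{4nK}\ge\frac{e^{-a-4wb}}{192}\cdot\frac Ss. \qquad∎
$$

## Appendix C. Proofs for the scaling laws

### C.1. Proof of Corollary 3.3

**Lemma C.1.** *We have $N_S(K,D+\ell)\le4+3\sqrt\Xi$.*

*Proof.* Put $D'=D+\ell\le2D$. Take $n=N=\max\{4,\lceil\sqrt{8\Xi}\rceil\}$ and $m=\lceil NK/D'\rceil-1$. Since $NK/D'\ge2$, we have $m\ge NK/(2D')$. Thus

$$
0<\frac{nK}{m}-D'\le\frac{D'}m\le\frac{8D^2}{NK}\le SN. \qquad∎
$$

*Part (a).* The upper bound follows from Lemma C.1 and Theorem 3.2. Suppose $D$ divides $K$, and let $n,m$ realize $N=N_S(K,D)$. Then $nK-mD$ is a positive multiple of $D$, and $m<NK/D$. Hence $SN\ge D/m>D^2/(NK)$, that is, $N>\sqrt\Xi$.

*Part (b), lower bound.* Fix an integer $N\ge0$. At most $N^2K/D_0$ pairs $(n,m)$ satisfy $n\le N$ and $nK/m>D_0$. Each satisfies the inequality in (3.1) for at most $SN$ integers $D$. Thus at most $D_0N^3/\Xi_0$ values of $D$ in the range have $N_S(K,D)\le N$. Take $N=\lfloor\Xi_0^{1/3}/y\rfloor$ and apply Theorem 3.2.

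*Part (b), upper bound.* We may assume $y\ge4$ by enlarging $C$. Put $N=\lceil y\Xi_0^{1/3}\rceil$. We count the values of $D$ with $N_S(K,D+\ell)>N$.

If $N\ge10\sqrt{\Xi_0}$, there are none, by Lemma C.1. Otherwise $SN\le10D_0\sqrt{S/K}\le5D_0$, since $\Xi_0\ge1$ gives $S/K\le1/4$. Put $U=D+\ell+SN/2\le6D_0\le3K$.

Dirichlet's approximation theorem provides integers $1\le n\le N$ and $m$ with $|nK/U-m|<1/N$. Here $m\ge1$, because $nK/U\ge1/3>1/N$. It follows that

$$
\Big|\frac{nK}m-U\Big|<\frac{6D_0}{mN}. \tag{C.1}
$$

If $m\ge m_0:=12D_0/(SN^2)$, the right side is at most $SN/2$, and so $N_S(K,D+\ell)\le N$.

Each exceptional $D$ therefore satisfies (C.1) for a pair with $m<m_0$, and necessarily $n\le12mD_0/K$. One such pair accounts for at most $12D_0/(mN)+1\le24D_0/(mN)$ values of $D$. The number of exceptions is at most

$$
\sum_{m<m_0}\frac{12mD_0}{K}\cdot\frac{24D_0}{mN}\le\frac{CD_0\Xi_0}{N^3}\le\frac{CD_0}{y^3}.
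$$

For all other $D$, apply Theorem 3.2 and $\ell/S\le\Xi_0^{1/3}$.

*Part (c).* We use two standard facts about numbers with bounded partial quotients [11]. First, $|\xi-n/m|\ge c/m^2$ for all fractions. Second, the convergents $n_i/m_i\le1$ lying above $\xi$ have errors $e_i\downarrow0$ with $e_i\le m_i^{-2}$ and $e_i\le Ce_{i+1}$. Put $Q=(K/S)^{1/3}$.

If $n,m$ realize $N=N_S(K,D)$, then $m\le CN$ and $|\xi-n/m|\le SN/K$. The first fact gives $N\ge cQ$.

For the upper bound, note that $SQ\ge K^{1/3}>\ell$. If $Q^{-2}>e_1$, then $Q\le C$ and part (a) suffices. Otherwise, choose the last $i$ with $e_i\ge Q^{-2}$. Then $n_i\le m_i\le Q$, and

$$
SQ\le\frac{n_iK}{m_i}-\xi K\le CSQ .
$$

Hence $N_S(K,D+\ell)\le CQ$. Since also $\ell/S\le Q$, Theorem 3.2 completes the proof. ∎

### C.2. Proof of Proposition 3.4

Put $z_r=\alpha_rp_r$. By [1, Appendix A.1], the frequencies are $\gamma_r=\alpha_rv_r$, where

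$$
v_r+\sum_{u=1}^Dz_{r-u}v_{r-u}=1\qquad(r\in\mathbb Z_K).
$$

Subtracting consecutive equations gives $v_{r+1}=(1-z_r)v_r+z_{r-D}v_{r-D}$. Thus $v$ is invariant for the irreducible chain on $\mathbb Z_K$ that steps from $r$ to $r+1$ with probability $1-z_r$, and to $r+D+1$ with probability $z_r$.

By the Markov chain tree theorem [12], $v_r$ is proportional to $W_r$. Here $W_r$ is the sum, over spanning trees directed toward $r$, of the product of the edge probabilities, with parallel edges kept distinct. Summing the balance equations fixes the normalization:

$$
v_r=\frac{KW_r}{\sum_uW_u(1+Dz_u)}. \tag{C.2}
$$

Let a superscript $0$ denote the same quantities with $p_r\equiv q$. We compare the two chains tree by tree, in the spirit of entrywise perturbation bounds [13]. A tree uses at most one edge out of each vertex, and

$$
e^{-af_r}\le\frac{1-\alpha_rp_r}{1-\alpha_rq}\le1\le\frac{p_r}q\le e^{af_r(1-q)/q}.
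$$

Therefore $e^{-a}W_r^0\le W_r\le e^{a(1-q)/q}W_r^0$. Since $z_u\ge z_u^0$, equation (C.2) gives $v_r\le e^{a/q}v_r^0$. The vector $v^0$ does not depend on $\tau$, and

$$
(1+qD)\sum_r\alpha_rv_r^0\le\sum_rv_r^0(1+Dz_r^0)=K .
$$

This proves the bound on $\bar\gamma$. Lemma 2.1(3) gives $\mathcal R_{\rm avg}\ge cD$.

For free-running, $W_r^0$ is independent of $r$ by symmetry. Then (C.2) gives $\gamma_r\ge e^{-a/q}/(1+D)$, and Lemma 2.1(2) gives $\mathcal R_{\rm wc}\le CD$. ∎
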